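# HappyMap in One Shot: A Dichotomy for Multicalibration from Published Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized multicalibration asks that a mapping $s(f(x),y)$ be nearly uncorrelated with every auditor in a class $\mathcal C$. The HappyMap algorithm of Deng, Dwork and Zhang achieves this by returning to the labeled data after each update. For the original mapping $f(x)-y$ and auditors $c(x)$, one visit suffices, because the labels enter only through their group means. We ask which other mappings can be handled from statistics that are published once.

The answer is a dichotomy. If a mapping can imitate the original one, then $k+1$ published numbers suffice for $k$ groups. Otherwise, the best error attainable from all $r$-way tables is $\Theta(1/r)$, and reaching error $\alpha$ with arbitrary non-adaptive statistical queries costs $k^{\Theta(1/\alpha)}$. Expectiles, Huber's mapping, and equalized coverage with bounded corrections all fall on the hard side. When auditors also see the prediction, the rate is $\Theta(1/r)$ for every nontrivial Lipschitz mapping, including the mean. Simulating HappyMap on the tables gives only $O(1/\sqrt r)$.

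## 1 Introduction

A predictor can be right on average and still be wrong on many subpopulations. Multicalibration [2] and multiaccuracy [3] address this by letting a class of auditors inspect the residual $f(x)-y$. With propensity ratios as auditors, the same requirement makes a predictor transfer to unseen populations [4]. Deng, Dwork and Zhang [1] replaced the residual by a general mapping, bringing quantiles and prediction intervals into the framework.

**Definition 1** ([1]). A predictor $f$ is *$(\mathcal C,\alpha)$-$s$-happily multicalibrated* if
$$\big|\mathbb E_{(x,y)\sim\mathcal D}[c(f(x),x)\,s(f(x),y)]\big|\le\alpha\quad\text{for all }c\in\mathcal C.$$

Their algorithm repeatedly finds a violated auditor and updates $f$. Each step needs a new statistic of the labels, chosen in light of the previous steps. Many holders of labeled data, such as census offices and health registries, do not offer this access. They publish tables, and the analyst has only those tables and unlabeled records.

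For $s=f(x)-y$ and auditors $c(x)$, nothing is lost. The error equals $\mathbb E[c(x)f(x)]-\mathbb E[c(x)y]$. The first term needs no labels, and the second does not involve $f$. This suggests a question that, to our knowledge, has not been studied:

> *For which mappings can generalized multicalibration be achieved from published statistics, and how detailed must those statistics be?*

**Summary of Contributions.**

1. We identify the *separable* mappings, for which one number per auditor suffices. For every other mapping, $r$-way tables give error $\Theta(1/r)$, and non-adaptive queries cost $k^{\Theta(1/\alpha)}$. No intermediate behavior occurs (Section 3).
2. Equalized coverage has rate $\Theta(1/r)$ once the expected correction to the interval is bounded. Multivalid coverage and ordinary multicalibration have the same rate (Section 4).
3. Tables that give each target population an exactly valid interval need not yield one interval function valid for all of them (Section 5).

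**A High-Level Perspective.** The iteration bound in [1] treats all smooth mappings alike. Our results show that its loop plays two different roles. For separable mappings it is a computation that can be run offline. For all others it gathers information that no polynomial-size release, fixed in advance, can supply.

The closest earlier work is on non-interactive learning of linear models. Daniely and Feldman [9] exploit a separation like the one above. Dagan and Feldman [8] prove exponential lower bounds using moment-matched mixtures of product distributions, a template we borrow. Appendix A gives a fuller comparison.

## 2 Preliminaries

### 2.1 Notation

Predictions lie in $O$ and outcomes in $\mathcal Y$. For measures $\mu$ on $O$ and $P$ on $\mathcal Y$, possibly signed, write $s(\mu,P)=\iint s\,d\mu\,dP$. We write $\langle t\rangle$ for the point mass at $t$, and abbreviate it to $t$ inside $s$. The total variation mass of $\nu$ is $\|\nu\|$. On $\{\pm1\}^k$, let $\chi_U(x)=\prod_{i\in U}x_i$, and let $\hat\psi(U)$ denote Fourier coefficients under the uniform distribution.

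We use two classical inequalities [18]. If $q$ is a polynomial of degree at most $r$ with $|q|\le1$ on $[-1,1]$, then $|\frac{d}{d\theta}q(\cos\theta)|\le r$ (Bernstein) and $|q'|\le r^2$ on $[-1,1]$ (Markov).

### 2.2 Tables and One-Shot Schemes

The auditors are $c_0\equiv1$ and $c_1,\dots,c_k:\mathcal X\to[-1,1]$. The conditional law $P_x$ of $y$ given $x$ belongs to a known convex family $\mathcal P$. Predictors may be randomized, and $\mu_x$ denotes the law of $f(x)$. We study two instances of Definition 1:
$$\mathrm{err}(f)=\max_i\big|\mathbb E[c_i(x)s(f(x),y)]\big|,\qquad 
\mathrm{cal}(f)=\max_i\sup_{w:O\to[-1,1]}\big|\mathbb E[c_i(x)w(f(x))s(f(x),y)]\big|.$$

The analyst is a deterministic rule. It knows the marginal $\mathcal D^{\mathcal X}$ exactly and receives one of the following.

* **Tables of order $r$.** For every product $m(x)$ of at most $r$ auditors, it receives the measure $B\mapsto\mathbb E[m(x)\mathbb 1\{y\in B\}]$. For groups, this is the exact distribution of $y$ in every intersection of at most $r$ groups.
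* **A one-shot scheme.** Statistical queries [11] $\phi_1,\dots,\phi_M:\mathcal X\times\mathcal Y\to[-1,1]$ are fixed knowing the auditors but not $\mathcal D$. Each $\mathbb E\phi_j$ is reported with adversarial error at most $\tau$. The *cost* is $M/\tau^2$.

Our upper bounds hold for every domain and every set of auditors. Our lower bounds use $\mathcal X=\{\pm1\}^k$ and $c_i(x)=x_i$, which encodes $k$ intersecting groups. Asymptotic constants may depend on $(s,\mathcal P)$ unless called universal.

## 3 Separable Mappings

**Two Assumptions.** (a) $O=[v_-,v_+]$ is a compact interval, $|s|\le1$, and $v\mapsto s(v,P)$ is continuous for each $P\in\mathcal P$. (b) $s(v_-,P)\le0\le s(v_+,P)$ for each $P\in\mathcal P$.

When $s$ is the derivative of a potential, (b) follows from the assumption in [1] that projecting onto $O$ does not increase the potential. We do not need monotonicity.

**Definition 2.** The pair $(s,\mathcal P)$ is *separable* if there are laws $\mu_-,\mu_+$ on $O$ and a constant $\kappa$ such that, for all $P\in\mathcal P$,
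$$s(\mu_-,P)\le0\le s(\mu_+,P)\qquad\text{and}\qquad s(\mu_+,P)-s(\mu_-,P)=\kappa .$$

For example, let $O=\mathcal Y=[0,1]$, let $\mathcal P$ contain all laws, and suppose $s(v,y)$ has the sign of $v-y$. Taking $y=0$ and $y=1$ forces $\mu_-=\langle0\rangle$ and $\mu_+=\langle1\rangle$. So $s$ is separable exactly when $s(1,y)-s(0,y)$ is constant. This holds for the mean and for raw moments. It fails for every other expectile, and for Huber's clipped residual at any clipping level below $1$.

**Theorem 3 (Dichotomy).** *Assume (a) and (b).*

1. *If $(s,\mathcal P)$ is separable, tables of order $1$ give $\mathrm{err}=0$, and $k+1$ queries of tolerance $\alpha/2$ give $\mathrm{err}\le\alpha$.*
2. *For every $(s,\mathcal P)$, tables of order $r$ give $\mathrm{err}\le4/r$, and a one-shot scheme of cost $(k+1)^{O(1/\alpha)}$ gives $\mathrm{err}\le\alpha$.*
3. *If $(s,\mathcal P)$ is not separable, there is a constant $C$ with the following properties. For $k\ge Cr^2$, no analyst guarantees $\mathrm{err}\le1/(Cr)$ from tables of order $r$. For $\alpha\le1/C$ and $k\ge\alpha^{-3}$, every one-shot scheme guaranteeing $\mathrm{err}\le\alpha$ has cost $k^{\Omega(1/\alpha)}$.*

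For comparison, HappyMap makes $O(1/\alpha^2)$ updates on a smooth mapping [1]. It therefore has cost polynomial in $k/\alpha$ when interaction is allowed. After $T$ updates from a constant, its predictor depends on at most $T$ groups. Simulating it on tables of order $r$ thus gives error $O(1/\sqrt r)$.

*Proof of Theorem 3(1).* Let $b(y)=-s(\mu_-,y)$, so that $\mathbb E[b(y)\mid x]\in[0,\kappa]$. For $u:\mathcal X\to[0,1]$, the predictor $\mu_x=(1-u(x))\mu_-+u(x)\mu_+$ satisfies
$$s(\mu_x,P_x)=\kappa u(x)-\mathbb E[b(y)\mid x].$$
Publish the numbers $\mathbb E[c_i(x)b(y)]$ with tolerance $\tau$. The analyst picks any $u$ for which every $\kappa\,\mathbb E[c_iu]$ is within $\tau$ of the published value. Such a $u$ exists: take $\mathbb E[b(y)\mid x]/\kappa$, or any $u$ if $\kappa=0$. Its error is at most $2\tau$. ∎

**A Low-Degree Meta-Algorithm.** Say that a finitely-valued predictor has *degree $n$* if each of its output probabilities is a polynomial of degree at most $n$ in $c_1(x),\dots,c_k(x)$. The errors of a predictor of degree $r-1$ can be read off the tables of order $r$. We build such predictors from the Fejér–Korovkin kernel of approximation theory [18].

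**Lemma 4.** *For each integer $n\ge0$ there is a randomized estimate $\hat t\in[-1,1]$ of $t\in[-1,1]$ with $\mathbb E(\hat t-t)^2\le\pi^2/(n+2)^2$. It takes at most $n+2$ fixed values, and each has a probability that is a polynomial in $t$ of degree at most $n$.*

*Proof.* Let $N=n+2$, $a_l=\sqrt{2/N}\sin((l+1)\pi/N)$, and $F(\theta)=|\sum_{l=0}^na_le^{il\theta}|^2$. This is an even trigonometric polynomial of degree at most $n$. Its constant coefficient is $\sum a_l^2=1$, and its first coefficient is $\sum a_la_{l+1}=\cos(\pi/N)$.

Write $t=\cos\theta$ and $\theta_j=2\pi j/N$. Draw $j\in\mathbb Z_N$ with probability $F(\theta-\theta_j)/N$, and output $\cos\theta_j$. Summing over the $N$th roots of unity shows that these probabilities add to $1$ and that $\mathbb E\cos(\theta-\theta_j)=\cos(\pi/N)$. Hence
$$\mathbb E(\hat t-t)^2\le\mathbb E|e^{i\theta}-e^{i\theta_j}|^2=2-2\cos(\pi/N)\le\pi^2/N^2 .$$
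The probability of $\{j,-j\}$ is even in $\theta$, so it is a polynomial in $t$ of degree at most $n$. ∎

The next step is the usual game between predictor and auditor [6, 12].

**Lemma 5.** *Let $\mathcal A$ be a finite family of bounded auditors that is closed under negation. Suppose each $h\in\mathrm{conv}(\mathcal A)$ has a response $f^h$ with $\mathbb E[h(f^h(x),x)s(f^h(x),y)]\le\eta$. Then for every $\eta'>\eta$, some finite mixture of the responses is $(\mathcal A,\eta')$-$s$-happily multicalibrated.*

*Proof.* Let $E\subset\mathbb R^{\mathcal A}$ be the convex hull of the responses' error vectors. With $\lambda$ ranging over the simplex, the minimax theorem gives
$$\inf_{z\in E}\max_\lambda\lambda^\top z=\max_\lambda\inf_{z\in E}\lambda^\top z\le\eta.$$
Closure under negation supplies the absolute values. ∎

The meta-algorithm evaluates low-degree responses on the published statistics and returns a mixture whose computed error is nearly minimal.

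*Proof of Theorem 3(2).* Given $h\in\mathrm{conv}\{\pm c_i\}$, apply Lemma 4 to $t=h(x)$ with $n=r-1$. Predict $v_-$ if $\hat t\ge0$, and $v_+$ otherwise. By (b), $h(x)s(f^h(x),P_x)$ can be positive only when the estimate has the wrong sign. It is then at most $|h(x)|\le|\hat t-h(x)|$. Lemma 5 applies with $\eta=\pi/(r+1)$, which proves the bound for tables.

For a one-shot scheme, query $m(x)s(v_\pm,y)$ for all products $m$ of at most $r$ auditors. This takes at most $2(k+1)^r$ queries. A polynomial of degree below $r$ that is bounded by $1$ on $[-1,1]$ has absolute coefficient sum at most $3^r$. Indeed, its Chebyshev coefficients are at most $2$ in absolute value, and the $j$th Chebyshev polynomial has coefficient sum at most $3^j$. So the error of every mixture is computed to within $2\cdot3^r\tau$. Take $r=\lceil8/\alpha\rceil$ and $\tau=\alpha3^{-r}/8$. ∎

**Two Populations with the Same Tables.** For the lower bound, we first turn non-separability into a single inequality.

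**Lemma 6.** *If $(s,\mathcal P)$ satisfies (a) and is not separable, there are $P_1,P_2,Q,Q'\in\mathcal P$ and $p_1,p_2,\gamma\in(0,1]$ such that all laws $\mu,\mu'$ on $O$ satisfy*
$$p_1s(\mu,P_1)-p_2s(\mu',P_2)+|s(\mu-\mu',Q-Q')|\ge\gamma. \tag{1}$$

*Proof.* Separability says that some pair $(\mu,\mu')$ satisfies all the constraints
$$s(\mu,P)\le0,\qquad -s(\mu',P)\le0,\qquad s(\mu-\mu',Q-Q')\le0\qquad(P,Q,Q'\in\mathcal P).$$
These are continuous affine constraints on a weakly compact convex set. If they are infeasible, then so is a finite subsystem. By the separating hyperplane theorem, some convex combination of its left sides is bounded below by a positive constant.

Perturb the weights slightly so that the first two kinds of constraint both receive positive weight. Since $\mathcal P$ is convex, the terms of each kind combine into one. The third weight is at most $1$, which gives (1). ∎

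Next we show that, as far as polynomials can tell, a second difference at scale $\varepsilon/r$ can be cancelled cheaply.

**Lemma 7.** *Let $r\ge1$, $\varepsilon\in(0,1]$ and $a=\varepsilon/(15r)$. There is a finitely supported signed measure*
$$\nu=\langle a\rangle+\langle-a\rangle-m_0\langle0\rangle+\nu'$$
*on $[-1,1]$ that annihilates all polynomials of degree at most $r$, with $\|\nu\|\le6$ and $\int|t|\,d|\nu'|\le\varepsilon a$.*

*Proof.* Let $T=\{\cos\frac{(2j-1)\pi}{4r}:1\le j\le2r\}$. Its points satisfy $|t|\ge1/(2r)$, and every angle in $[0,\pi]$ is within $\pi/(4r)$ of one of its angles. For $q$ of degree below $r$, Bernstein's inequality gives $\|q\|_\infty\le\max_T|q|+\frac\pi4\|q\|_\infty$. Applying it again,
$$|q(a)-q(-a)|\le\pi ra\|q\|_\infty\le15ra\max_T|q|=\varepsilon\max_T|q|.$$
By Hahn–Banach, there is a signed measure $\omega$ on $T$ with $\|\omega\|\le\varepsilon$ and $\int q\,d\omega=q(a)-q(-a)$ for all such $q$.

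Put $\nu'(dt)=-(a/t)\,\omega(dt)$. Then $\nu$ annihilates every $tq(t)$, and we choose $m_0$ so that it also annihilates constants. We have $\int|t|\,d|\nu'|\le\varepsilon a$ and $\|\nu'\|\le2r\varepsilon a\le1$. Hence $|m_0|\le3$ and $\|\nu\|\le6$. ∎

The following lemma uses only $|s|\le1$, so it also holds for $O=\mathbb R$. We write $ws$ for the mapping $w(v)s(v,y)$.

**Lemma 8.** *Fix $P_1,P_2,Q,Q'\in\mathcal P$, numbers $p_1,p_2,\varepsilon\in(0,1]$, and $r\ge1$. Put $\alpha_0=\varepsilon^3/(15r)$ and $k_0=\lceil\alpha_0^{-2}\rceil$, and let $k\ge k_0$. There are distributions $\mathcal D,\mathcal D'$ on $\{\pm1\}^k\times\mathcal Y$, with conditional laws in $\mathcal P$, such that:*

1. *They have the same marginal and the same tables of order $r$. Given any one-shot scheme of cost at most $\frac14(k/k_0)^{r+1}$, they can also be chosen to agree within $\tau$ on every query.*
2. *If $\mathrm{err}(f)\le\alpha_0$ under both, there are laws $\mu,\mu'$ on $O$ such that, for $w\equiv1$ and $z\in\{-1,0,1\}$,*
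$$|p_1(1-z)(ws)(\mu,P_1)-p_2(1+z)(ws)(\mu',P_2)|\le33\varepsilon, \tag{2}$$
$$|(ws)(\mu-\mu',Q-Q')|\le50\varepsilon. \tag{3}$$
*If $\mathrm{cal}(f)\le\alpha_0$ under both, these hold for every $w:O\to[-1,1]$. The laws $\mu,\mu'$ are those of $f(x)$ conditioned on events of probability at least $p_1/8$ and $p_2/8$.*

*Proof.* Take $a$ and $\nu=\nu^+-\nu^-$ from Lemma 7, so that $\alpha_0=\varepsilon^2a$. Define a measure on pairs $(t,y)$ by
$$W=p_1\langle a\rangle\otimes P_1+p_2\langle-a\rangle\otimes P_2+\varepsilon(\nu^+\otimes Q+\nu^-\otimes Q').$$
Define $W'$ by exchanging $Q$ and $Q'$. Both have mass $Z=p_1+p_2+\varepsilon\|\nu\|\le8$, and
$$W-W'=\varepsilon\,\nu\otimes(Q-Q').$$

Fix a set $J$ of $k_0$ coordinates and signs $\xi_i$ for $i\in J$. Draw $(t,y)$ from $W/Z$, respectively $W'/Z$. Given $(t,y)$, draw the coordinates of $x$ independently, with mean $\xi_it$ for $i\in J$ and mean $0$ otherwise. This defines $\mathcal D$ and $\mathcal D'$. Their conditional laws are mixtures of $P_1,P_2,Q,Q'$.

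*Part 1.* The marginals agree because $Q-Q'$ has total mass zero. The tables agree because $\mathbb E[\chi_U\mid t]$ is a multiple of $t^{|U|}$.

For a query $\phi$, let $\psi(x)=\int\phi(x,y)\,d(Q-Q')$, so that $|\psi|\le2$. Then
$$\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal D'}\phi=\sum_{U\subseteq J,\ |U|>r}\hat\psi(U)\,\chi_U(\xi)\,\frac\varepsilon Z\int t^{|U|}d\nu .$$
The factor $\frac\varepsilon Z\int t^{|U|}d\nu$ has absolute value at most $1$. Choose $J$ and $\xi$ uniformly at random. The cross terms vanish, so the mean square of the difference is at most
$$\sum_{|U|>r}\hat\psi(U)^2\Pr(U\subseteq J)\le4(k_0/k)^{r+1}.$$
Summed over all queries, this is at most $\tau^2$. So some choice of $(J,\xi)$ works.

*Part 2.* Let $\mu_t$ be the law of $f(x)$ given $t$, which is the same in both populations. Set $\mu=\mu_a$ and $\mu'=\mu_{-a}$.

The function $h(x)=k_0^{-1}\sum_{i\in J}\xi_ix_i$ is an average of signed auditors, and $\mathbb E|h(x)-t|\le k_0^{-1/2}\le\alpha_0$. Testing $f$ against $h-za$ therefore gives
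$$\Big|\int(t-za)\,(ws)(\mu_t,y)\,dW\Big|\le3Z\alpha_0\le24\varepsilon^2a, \tag{4}$$
and likewise for $W'$. Here we used that $x$ and $y$ are independent given $t$.

The $\nu$-part of $W$ contributes at most $\varepsilon\int|t-za|\,d|\nu|\le\varepsilon(3a+6a)$ to (4). Dividing by $a$ gives (2).

Now subtract the two versions of (4), with $z=0$:
$$\Big|\int t\,(ws)(\mu_t,Q-Q')\,d\nu\Big|\le48\varepsilon a .$$
The atom at $0$ contributes nothing, and $\nu'$ contributes at most $2\varepsilon a$. What remains is $a\,(ws)(\mu-\mu',Q-Q')$. This gives (3). ∎

*Proof of Theorem 3(3).* Apply Lemma 8 to the objects from Lemma 6, with $\varepsilon=\gamma/100$. Suppose one predictor has $\mathrm{err}\le\alpha_0$ in both populations. Then (2) with $z=0$ and (3) bound the left side of (1) by $83\varepsilon<\gamma$, a contradiction. An analyst who sees tables of order $r$ returns the same predictor in both populations. This proves the first claim.

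For the second, take $r=\lfloor\varepsilon^3/(15\alpha)\rfloor$, so that $\alpha\le\alpha_0$ and $k_0\le2\alpha^{-2}$. If the cost were at most $\frac14(k/k_0)^{r+1}$, the exact answers for $\mathcal D$ would also be legal answers for $\mathcal D'$. We would reach the same contradiction. Since $k/k_0\ge k^{1/3}/2$, the cost is $k^{\Omega(1/\alpha)}$. ∎

One might hope to escape the dichotomy by tailoring the queries to the marginal. This does not restore polynomial cost.

**Theorem 9.** *Suppose $(s,\mathcal P)$ satisfies (a) and is not separable, and the marginal is promised to be uniform on $\{\pm1\}^k$. For small $\alpha$ and $k\ge\log_2^2(1/\alpha)$, every one-shot scheme guaranteeing $\mathrm{err}\le\alpha$ has cost $k^{\Omega(\sqrt{\log(1/\alpha)})}$.*

The proof is in Appendix B.

## 4 Application: Fair Prediction Intervals from Tables

Consider intervals $(l(x),\infty)$ with target coverage $1-\delta$, where $0<\delta<1$. The mapping is $s(v,y)=\mathbb 1\{y<v\}-\delta$, and $\mathrm{err}(l)$ is the error in equalized coverage [1, 5].

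As noted in [1], there is a useless exact solution: output an empty interval with probability $\delta$ and the whole line otherwise. In our language, this is separability with $\kappa=0$. We show that any bound on the expected size of the correction destroys it.

Measure $y$ and $l$ relative to an initial predictor, so that $|l(x)|$ is the size of the correction. Let $\mathcal P$ consist of the laws on $\mathbb R$ that have density at most $1$ and a $\delta$-quantile in $[-1,1]$.

**Corollary 10.** *Fix $R\ge1$ and require $\mathbb E|l(x)|\le R$. The optimal equalized coverage error from tables of order $r$ is $\Theta(1/r)$, and the optimal one-shot cost is $k^{\Theta(1/\alpha)}$. The ranges of $k$ and $\alpha$ are as in Theorem 3, with constants depending on $R$ and $\delta$.*

*Proof.* For the upper bounds, apply Theorem 3(2) with $O=[-1,1]$.

For the lower bounds, let $F$ be the distribution function of a unit-variance normal law with $F(0)=\delta$. Let $P_1$ and $P_2$ have distribution functions $F(v+1)$ and $F(v-1)$. Define
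$$\gamma=\tfrac14\min_{|v|\le16R}\big(F(v+1)-F(v-1)\big),\qquad L=16R/\gamma.$$
Take $Q=P_1$. Let $Q'$ spread mass $\delta$ uniformly on $[-L-1,-L]$ and mass $1-\delta$ uniformly on $[L,L+1]$. Then $|s(v,Q')|\le\mathbb 1\{|v|>L\}$.

Apply Lemma 8 with $p_1=p_2=1$ and $\varepsilon=\gamma/100$. The resulting laws $\mu,\mu'$ have first absolute moments at most $8R$. By Markov's tail bound,
$$s(\mu,P_1)-s(\mu',P_2)-s(\mu-\mu',Q-Q')=s(\mu',P_1-P_2)+s(\mu-\mu',Q')\ge2\gamma-16R/L=\gamma.$$
This contradicts (2) and (3), and we conclude as in Theorem 3(3). ∎

Another way to exclude the useless solution is *multivalidity* [6, 7], which lets the auditors see the threshold. Its error is $\mathrm{cal}(l)$. For the mean mapping, $\mathrm{cal}$ is the usual expected multicalibration error. Separability does not help with this criterion.

**Theorem 11.** *Assume (a) and (b), with $O=[0,1]$.*

1. *Suppose $s(\cdot,P)$ is $K$-Lipschitz for all $P\in\mathcal P$, where $K\ge1$. Then tables of order $r$ give $\mathrm{cal}=O(\log^2(2K)/r)$, and a one-shot scheme of cost $(k+1)^{O(\log^2(2K)/\alpha)}$ gives $\mathrm{cal}\le\alpha$. The constants are universal.*
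2. *Suppose $s(\cdot,P_1)$ and $s(\cdot,P_2)$ have no common zero for some $P_1,P_2\in\mathcal P$. Then both lower bounds of Theorem 3(3) hold for $\mathrm{cal}$.*

In particular, the rate is $\Theta(1/r)$ for ordinary multicalibration. The same holds for multivalid coverage when $y\in[0,1]$ has a fixed conditional density bound $K>1$. Part 1 is proved in Appendix C.

*Proof of Theorem 11(2).* By compactness, there is $\gamma\in(0,1]$ with $|s(v,P_1)|+|s(v,P_2)|\ge\gamma$ for all $v$. Apply Lemma 8 with $Q=P_1$, $Q'=P_2$, $p_1=p_2=1$ and $\varepsilon=\gamma/100$.

Use (2) with $z=-1$ and $w=\operatorname{sign}s(\cdot,P_1)$, and then with $z=1$ and $w=\operatorname{sign}s(\cdot,P_2)$. This gives
$$2\int|s(v,P_1)|\,d\mu\le33\varepsilon,\qquad 2\int|s(v,P_2)|\,d\mu'\le33\varepsilon.$$
Put $\Gamma(v)=|s(v,P_2)|-|s(v,P_1)|$. Then $\int\Gamma\,d\mu\ge\gamma-33\varepsilon$ and $\int\Gamma\,d\mu'\le-\gamma+33\varepsilon$.

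Since $|\Gamma(v)|\le|s(v,P_1-P_2)|$, we can write $\Gamma(v)=w(v)s(v,P_1-P_2)$ with $|w|\le1$. Now (3) gives $2\gamma-66\varepsilon\le50\varepsilon$, which is false. We conclude as in Theorem 3(3). ∎

## 5 Application: One Predictor for Many Targets

Suppose the auditors are propensity ratios for $k$ candidate target populations under covariate shift. Tables of order $1$ then contain the distribution of $y$ under every target. Each target can read off its own exactly valid constant threshold, as in weighted conformal prediction [17].

Target-independent learning [1, 4] asks for one predictor that serves all the targets. For means, Theorem 3(1) shows that the same tables suffice. For intervals they do not, even under mild shifts.

**Corollary 12.** *In the setting of Corollary 10, let the targets be the source itself and the $k$ tilts proportional to $1+x_i/2$ on $\{\pm1\}^k$. Their propensity scores are logistic, and their density ratios lie in $[1/3,3]$. For a single interval function, the optimal worst-target coverage error from tables of order $r$ is $\Theta(1/r)$. The optimal one-shot cost is $k^{\Theta(1/\alpha)}$.*

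*Proof.* The propensity scores are logistic because $1+x_i/2=\frac{\sqrt3}{2}3^{x_i/2}$. The signed miscoverage error on target $i$ is
$$\frac{\mathbb E[(1+x_i/2)\,s(l(x),y)]}{\mathbb E[1+x_i/2]},$$
and the denominator lies in $[1/2,3/2]$. The worst-target error therefore lies between $\mathrm{err}(l)/5$ and $3\,\mathrm{err}(l)$. Tables for the ratios and tables for the coordinates determine each other. Apply Corollary 10. ∎

## 6 Discussion and Conclusion

Generalizing the residual has a price that iteration bounds do not reveal. A mapping either reduces to the original residual by randomization, or it requires interaction or a very large release. In the second case, the order of the tables must grow as $\Theta(1/\alpha)$, and the exponent of the release size grows at the same rate.

Three questions remain open. First, our $O(1/r)$ upper bounds use randomized predictors, and we do not know whether deterministic predictors can match them. The lower bounds cover both kinds. Second, when queries may depend on the marginal, we only locate the exponent of $k$ between $\sqrt{\log(1/\alpha)}$ and $1/\alpha$. Third, we do not determine how the cost falls when a few rounds of publication are allowed.

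## A Additional Literature Review

Noarov and Roth [13] characterize the continuous properties that admit multicalibration. Recent work settles its sample complexity up to logarithms [14, 15], and conformal methods give finite-sample guarantees for intersecting groups [7, 16]. All of these algorithms use labeled records or adaptive access to them.

That some losses depend on labels only through a fixed mean vector is known [10]. Daniely and Feldman [9] use such a decomposition to learn large-margin halfspaces without adaptive access to labels. Polynomial approximation is a standard route to non-interactive learning [19].

Dagan and Feldman [8] prove exponential lower bounds for non-interactive learning of large-margin halfspaces and of convex linear models. Part 1 of Lemma 8 follows their pattern of matched moments and hidden signs. Our setting differs in three ways. The analyst knows the marginal, which makes their classification problem easy by [9]. The lower bound holds for every non-separable mapping. Finally, the exponent matches an upper bound.

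The quadratic gain in Lemma 4 over sampling is the one familiar from amplitude estimation [20]. The two-point randomization in Appendix C comes from online calibration [6]. Appendix B uses the symmetrization argument of [21].

| Requirement | Error from order-$r$ tables | One-shot cost |
|---|---|---|
| Separable mapping, auditors $c(x)$ | $0$ already for $r=1$ | $O(k/\alpha^2)$ |
| Any other mapping, auditors $c(x)$ | $\Theta(1/r)$ | $k^{\Theta(1/\alpha)}$ |
| Equalized coverage with bounded corrections | $\Theta(1/r)$ | $k^{\Theta(1/\alpha)}$ |
| Multicalibration, or multivalidity with bounded density | $\Theta(1/r)$ | $k^{\Theta(1/\alpha)}$ |

## B Omitted Details for Section 3

*Proof of Theorem 9.* Take the objects of Lemma 6. Below, $C$ denotes constants that depend only on them. Let $\varepsilon\le1/2$ and an integer $L\ge2$ be constants to be chosen. Let $r\ge1$ and $j=Lr^2\le k$.

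Suppose a scheme has error $\alpha$ and cost at most $\frac14(k/j)^{r+1}$. Associate $\psi$ to each query as in Lemma 8. For a random set $J$ of $j$ coordinates, the expected sum of $\hat\psi(U)^2$, over all queries and all $U\subseteq J$ with $|U|>r$, is at most $4M(j/k)^{r+1}\le\tau^2$. Fix a $J$ for which all these coefficients have absolute value at most $\tau$.

Let $u=j^{-1/2}\sum_{i\in J}x_i$. By continuity, there are $u_0$ and $\lambda>0$ with
$$\mathbb E(u-u_0)_+=\lambda p_1,\qquad\mathbb E(u_0-u)_+=\lambda p_2 .$$
If $u_0>0$, the first expectation is at most $1$ and the second is at least $u_0$. The case $u_0<0$ is symmetric, so $|u_0|\le C$. Also $\mathbb E|u-u_0|\ge\mathbb E|u|\ge1/2$, so $\lambda\ge1/4$.

Let $\iota(x)=1$ if $u>u_0$, and $\iota(x)=2$ otherwise. For $\chi=0$, and for $\chi=\chi_U$ with $U\subseteq J$ and $|U|>r$, consider the population
$$P_x=(1-\varepsilon)P_{\iota(x)}+\tfrac\varepsilon2\big((1+\chi(x))Q+(1-\chi(x))Q'\big).$$
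The exact answers for $\chi=0$ are legal for all of these populations. So one predictor $(\mu_x)$ has error at most $\alpha$ in all of them. Define the laws
$$\mu=\frac{\mathbb E[(u-u_0)_+\,\mu_x]}{\lambda p_1},\qquad\mu'=\frac{\mathbb E[(u_0-u)_+\,\mu_x]}{\lambda p_2}.$$
Testing against $u-u_0$ in the population $\chi=0$ gives
$$|p_1s(\mu,P_1)-p_2s(\mu',P_2)|\le C(\varepsilon+\sqrt j\,\alpha). \tag{5}$$

Let $G(x)=s(\mu_x,Q-Q')$, so that $|G|\le2$. Comparing the populations on the constant auditor gives $|\hat G(U)|\le4\alpha/\varepsilon$ for all $U\subseteq J$ with $|U|>r$. For $U\subseteq J$, the function $\mathbb E[\chi_U\mid u]$ is a polynomial in $u$ of degree at most $|U|$. Hence $\mathbb E[G\mid u]$ is within $\rho=2^{j+2}\alpha/\varepsilon$ of a polynomial $q(u)$ of degree at most $r$.

Suppose $\rho\le1$. Then $|q|\le3$ at $j+1$ equally spaced points spanning $[-\sqrt j,\sqrt j]$. Markov's inequality gives $\|q\|_\infty\le3+(r^2/j)\|q\|_\infty$ on this interval, so $\|q\|_\infty\le6$. Bernstein's inequality then gives $|q(u)-q(0)|\le10|u|/\sqrt L$. Averaging with the weights that define $\mu$ and $\mu'$,
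$$|s(\mu-\mu',Q-Q')|\le2\rho+C/\sqrt L. \tag{6}$$

Together, (1), (5) and (6) give $\gamma\le C(\varepsilon+L^{-1/2}+2^j\alpha/\varepsilon)$. Choose $\varepsilon$ and $L$ so that the first two terms contribute at most $\gamma/2$. Whether or not $\rho\le1$, it follows that $\alpha=\Omega(2^{-j})$.

Now take the largest $r$ with $Lr^2\le\frac12\log_2(1/\alpha)$. For small $\alpha$ this is a contradiction. So the cost exceeds $\frac14(k/j)^{r+1}\ge\frac14k^{(r+1)/2}$. ∎

## C Omitted Details for Section 4

*Proof of Theorem 11(1).* We construct a low-degree response by a bisection search whose precision becomes coarser with depth. Fix $\eta\in(0,1]$. Let $d_0=\lceil\log_2K\rceil$ and $\rho_d=\max(1,2^{d-d_0})$. Let $D$ be the first depth with $\eta\rho_D\ge1$, and let $V=[0,1]\cap2^{-D-1}\mathbb Z$.

The auditors are $w(v)c_i(x)$ with $w\in\{\pm1\}^V$. Fix a convex combination $h(v,x)$ of them and a point $x$. Write $h(v)=h(v,x)$ and $g(v)=s(v,P_x)$. On an interval of length $2^{-d}$, the function $g$ varies by at most $2/\rho_d$.

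To *read $v$ at precision $\zeta$* means to apply Lemma 4 to $h(v)$ with $n=\lfloor\pi/\zeta\rfloor$, using fresh randomness. The reading has mean squared error at most $\zeta^2$. The response is as follows.

1. Read $0$ and $1$ at precision $\eta$. If the first reading is nonnegative, output $0$. Otherwise, if the second is nonpositive, output $1$. Otherwise set $[v_L,v_R]=[0,1]$.
2. For $d=0,1,\dots$, read the midpoint $v_M$ at precision $\eta\rho_d^{1/4}$. If the reading exceeds $\eta\rho_d$, set $v_R=v_M$. If it is below $-\eta\rho_d$, set $v_L=v_M$. Otherwise stop.
3. Read $v_L,v_M,v_R$ at precision $\eta$. Call the readings $H$, after replacing $H(v_L)$ by $\min(H(v_L),0)$ and $H(v_R)$ by $\max(H(v_R),0)$. Output a draw from a law $\mu$ with $\int H\,d\mu=0$. Choose it on $\{v_L,v_M\}$ if $H(v_M)\ge0$, and on $\{v_M,v_R\}$ otherwise.

Readings lie in $[-1,1]$, so the search stops by depth $D$ and the output lies in $V$.

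*Degree.* The probability of any transcript is a product of polynomials from Lemma 4. Its degree is at most
$$\frac\pi\eta\Big(5+\sum_{d\ge0}\rho_d^{-1/4}\Big)=O\big((d_0+1)/\eta\big).$$

*Error.* Let $e$ be the sum of the absolute errors of the at most five readings in steps 1 and 3, so that $\mathbb Ee\le5\eta$. Let $e_d$ be the error of the reading at depth $d$, with $e_d=0$ if that depth is not reached. If step 1 outputs $v$, then $h(v)g(v)\le e$ by (b).

Otherwise, suppose the search stops at depth $d^*$. If an endpoint set at depth $d$ has the wrong sign, then $|e_d|$ exceeds both $\eta\rho_d$ and the value of $|h|$ at that endpoint. Therefore
$$(h(v_L))_++(-h(v_R))_+\le e+\sum_d\frac{e_d^2}{\eta\rho_d}.$$
Truncation is $1$-Lipschitz, so $|H-h|$ is at most $2e+\sum_de_d^2/(\eta\rho_d)$ at each of the three points.

The law $\mu$ has two atoms and $\int H\,d\mu=0$. Hence
$$\int Hg\,d\mu\le\frac{2|H(v_M)|}{\rho_{d^*}}\le\frac{2(\eta\rho_{d^*}+|e_{d^*}|+e)}{\rho_{d^*}}.$$
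Combining these bounds,
$$\int hg\,d\mu\le2\eta+4e+\sum_d\Big(\frac{2|e_d|}{\rho_d}+\frac{e_d^2}{\eta\rho_d}\Big).$$
Since $\mathbb Ee_d^2\le\eta^2\rho_d^{1/2}$, the expectation is at most $22\eta+3\eta\sum_d\rho_d^{-1/2}=O((d_0+1)\eta)$.

*Conclusion.* Take $\eta$ to be a large universal multiple of $(d_0+1)/r$, so that the degree is at most $r-1$. If this exceeds $1$, the claimed bound is trivial. Otherwise, Lemma 5 gives a mixture with $\mathrm{cal}=O((d_0+1)^2/r)$, and the analyst can identify one from the tables.

For the one-shot scheme, query $m(x)s(v,y)$ for all $v\in V$ and all products $m$ of at most $r$ auditors. Here $|V|=2^{O(r)}$. The outcome probabilities of a reading of degree $n$ have total absolute coefficient sum at most $(n+2)3^{n+1}\le6^{n+1}$. There are at most $D+6=O(r)$ readings, so the total over all transcripts is $2^{O(r)}$. Tolerance $\alpha2^{-O(r)}$ therefore suffices, with $r=O((d_0+1)^2/\alpha)$. ∎
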